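# Hardness of Learning Low-Rank Matrices via Absorbing Sparse Errors by Induced Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

If computation is free, an $n\times n$ matrix of rank $r$ can be learned from $O(nr\log n)$ sampled entries, under any sampling distribution and with no assumption on its singular vectors or magnitudes. Efficient algorithms approach this bound only under further assumptions, while the known hardness results concern algorithms that must return a low-rank matrix. We show that, under lattice and coding assumptions, no polynomial-time algorithm attains the bound, whatever form its predictions take.

If continuous learning with errors is exponentially hard, then every polynomial-time learner does no better than memorization on the signs of some matrix of rank $n^{1-c}$, even under uniform sampling. The same holds for real entries with polynomially small noise, once a fixed $o(1)$ fraction of the positions is unobservable. From learning parity with noise, we also obtain lower bounds for noiseless entries over $\mathbb R$ and over $\mathbb F_2$. The proofs use graphs covered by few induced matchings to turn a low-rank matrix with sparse errors into a low-rank matrix without errors.

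## 1 Introduction

Low-rank matrices are a basic model for predicting unobserved ratings, links and similarities. In the simplest formulation, positions $(i,j)$ are drawn independently from a distribution on $[n]\times[n]$. The learner sees the value or the sign of an unknown rank-$r$ matrix $M$ at these positions, and must predict a fresh entry from the same distribution. The natural estimator solves

$$
\text{find } X \quad\text{such that}\quad \operatorname{rank}(X)\le r \ \text{ and } X \text{ agrees with the observations.} \tag{1}
$$

The counting argument of Srebro, Alon and Jaakkola (2004) shows that (1) succeeds with $O(nr\log n)$ samples, for every matrix and every distribution. Since (1) is NP-hard, the question is whether some other, efficient, learner has the same guarantee.

Convex relaxations give a positive answer when more is known about $M$. For incoherent matrices and uniform sampling, nuclear norm minimization recovers $M$ exactly (Candès and Recht, 2009), and it does so at the optimal sample size (Hariri, 2026; Yan et al., 2026). If all entries of $M$ are bounded, including those that are never sampled, max-norm methods reach constant accuracy from $O(nr)$ samples under any distribution (Srebro and Shraibman, 2005; see also Hazan et al., 2023). One-bit matrix completion also relies on a bound on the entries (Davenport et al., 2014). Kelner et al. (2023) need neither incoherence nor boundedness to recover 99% of the rows and columns from about $n^{1+o(1)}r$ entries, but they use real values and uniform sampling.

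On the other hand, the known lower bounds concern problem (1) and its relaxations. Peeters (1996), Hardt et al. (2014) and Chawin and Haviv (2025) show that it is hard to find a consistent matrix, even when some slack in the rank or in the fit is allowed. This does not prevent an algorithm from predicting well with a hypothesis of another form. Sample-size gaps that hold for arbitrary hypotheses are known for other classes, such as halfspaces over sparse vectors (Daniely, Linial and Shalev-Shwartz, 2013). We know of none for low-rank matrices.

There is a simple obstacle to proving one. A standard reduction gives each row a secret key and each column a public feature vector. If the labels are linear in those features, then each row is learned by Gaussian elimination or linear programming. Such reductions therefore yield only matrices that have low rank *up to sparse errors*, as in the hardness results for agnostic learning (Daniely, 2016; Diakonikolas et al., 2022; Tiegel, 2023). The errors are what makes these instances hard, and a sparse error matrix typically has full rank.

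We remove the errors by choosing the observable positions. A sparse matrix has low rank inside every small block. If the observable blocks are covered by few induced matchings, then all blocks of one matching can share the same few dimensions. The errors can then be absorbed into the target at a small cost in rank. This gives the following results, each under an assumption stated in its section.

- **Signs under uniform sampling.** No polynomial-time learner succeeds with $n^{1+o(1)}r$ samples (Theorem 1(i)).
- **Real values with polynomially small noise.** The same holds under uniform sampling from a known set containing a $1-o(1)$ fraction of the positions (Theorem 1(ii)).
- **Noiseless real values.** Under arbitrary sampling, $nr\,2^{(\log n)^{\nu}}$ samples do not suffice for some $\nu>1/2$, even if every observable entry is $\pm1$ (Theorem 2).
- **Matrices over $\mathbb F_2$.** A gap with a fixed polynomial exponent follows from a polynomial hardness assumption (Theorem 3).

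## 2 Preliminaries - Absorbing Sparse Errors into a Low-Rank Matrix

This section fixes the learning model and reduces lower bounds to the construction of pseudorandom instances. It then gives the absorption result, Lemma 3, on which all three theorems rest. We write $\log$ for the base-2 logarithm. All statements are for sufficiently large $n$.

**Definition 1.** *(Learning a matrix)* An *instance* is a set $S\subseteq[n]^2$ together with labels $Y_{ij}$ for $(i,j)\in S$. A *learner* is a randomized Boolean circuit. It receives $S$ and $s$ independent uniform positions of $S$ with their labels, and it outputs an arbitrary $n\times n$ matrix $H$. Its *error* is the probability that $H_{ij}$ is wrong at a fresh uniform position of $S$, over all the randomness involved.

For discrete labels, "wrong" means $H_{ij}\ne Y_{ij}$. For real labels we specify a tolerance, and the circuit may read as many digits as its size allows. Every polynomial-time algorithm is a learner of size $n^C$ for some constant $C$.

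The statistical benchmark follows from the bound of Warren (1968), in the form given by Pollack and Roy (1993): $p$ real polynomials of degree at most two in $q\le p$ variables take at most $(16ep/q)^q$ sign vectors in $\{-,0,+\}^p$.

**Proposition 1.** *(Srebro, Alon and Jaakkola, 2004)* Let agreement mean equality of values, equality of signs, or equality up to a fixed tolerance. With $O(nr\log n/\varepsilon)$ samples, with high probability every solution of (1) agrees with the labels on a $1-\varepsilon$ fraction of $S$.

*Proof.* Write $X=UV^\top$. The set where $X$ disagrees with the labels is determined by the signs of at most $2n^2$ quadratic polynomials in $2nr$ variables. There are therefore $n^{O(nr)}$ such sets. Over $\mathbb F_2$ there are at most $2^{2nr}$. A set of mass greater than $\varepsilon$ is missed by the sample with probability at most $e^{-\varepsilon s}$, and a union bound finishes the proof. ∎

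**Definition 2.** *(Indistinguishability)* Two random objects are *$C$-indistinguishable* if, uniformly over circuits of size $n^C$, the probabilities of accepting them differ by $o(1)$.

**Lemma 1.** For every $C$ there is a $C_1$ with the following property. Let $(S,Y)$ and $(S^0,Y^0)$ be $C_1$-indistinguishable random instances. Suppose that, conditionally on $S^0$,

- the labels $Y^0_{ij}$ are independent, and
- at all but an $o(1)$ fraction of the positions of $S^0$, every fixed prediction is wrong with probability at least $1/2$.

Let $\mathcal E$ be an event of probability $1-o(1)$ for $(S,Y)$. Then every learner of size $n^C$ that uses $s$ samples has, on some instance in $\mathcal E$, error at least

$$
\tfrac12\,\mathbb E\big(1-1/|S^0|\big)^s-o(1).
$$

An empty set contributes zero both to the error and to this expectation.

*Proof.* Consider the circuit that draws $s$ training positions and one test position, runs the learner, and accepts if the prediction is wrong. Its size is at most $n^{C_1}$, where $C_1$ depends only on $C$.

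On $(S^0,Y^0)$, the label of an unseen test position is independent of the prediction. The circuit therefore accepts with at least the displayed probability. By indistinguishability, the same bound holds for the average error on $(S,Y)$. The complement of $\mathcal E$ contributes $o(1)$ to that average. ∎

It remains to build instances of low rank whose labels look independent. Their observable positions come from graphs of the kind introduced by Ruzsa and Szemerédi (1978).

**Definition 3.** *(Induced matching)* A matching in a bipartite graph is *induced* if no other edge of the graph joins two of its vertices.

Part (i) of the next lemma is the construction of Alon, Moitra and Sudakov (2012). Part (ii) is the classical one based on the sphere argument of Behrend (1946). We include a common proof.

**Lemma 2.**

(i) Fix $\varepsilon>0$. For every $v$, there is a bipartite graph with $v$ vertices per side and $(1-o(1))v^2$ edges, whose edges split into $O(v^{1+\varepsilon})$ induced matchings.

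(ii) For every large $t$, there is a bipartite graph with $v\le t$ vertices per side and average degree at least $t\,2^{-O(\sqrt{\log t})}$, whose edges split into at most $t$ induced matchings.

*Proof.* Take $[Q]^h$ as the vertex set of each side. Join $x$ to $y$ when $\big|\|x-y\|^2-\mu\big|\le\Delta$. Group the edges by the value of $x+y$. There are at most $(2Q)^h$ groups, and each is a matching.

Let $(x,y)$ and $(x',y')$ be distinct edges of one group, so that $x-y'=x'-y$. Say that they *conflict* if $(x,y')$, or equivalently $(x',y)$, is an edge. In that case the parallelogram law gives

$$
\|x-x'\|^2=\tfrac12\|x-y\|^2+\tfrac12\|x'-y'\|^2-\|x-y'\|^2\le2\Delta. \tag{2}
$$

A subset of a group with no conflicts is an induced matching.

For (i), fix $Q$ with $Q^\varepsilon\ge16$ and take the least $h$ with $Q^h\ge v$. Let $\mu$ be the mean of $\|x-y\|^2$ over all pairs, and let $\Delta=h$. By Chebyshev's inequality, at most a $Q^4/h$ fraction of the pairs are non-edges. The number of integer vectors of squared norm at most $2h$ is at most

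$$
e^{h/2}\Big(\sum_{k\in\mathbb Z}e^{-k^2/4}\Big)^h\le\big(e^{1/2}(1+2\sqrt\pi)\big)^h\le8^h.
$$

By (2), greedy coloring splits each group into at most $8^h$ induced matchings. The total is at most $(16Q)^h\le(Qv)^{1+\varepsilon}$. Now keep any $v$ vertices on each side. The matchings remain induced, and at most $Q^6v^2/h=o(v^2)$ pairs are non-edges.

For (ii), take $h=\lfloor\sqrt{\log t}\rfloor$, $Q=\lfloor t^{1/h}/2\rfloor$ and $\Delta=0$. Let $\mu$ be the most frequent value of $\|x-y\|^2$. By (2), each of the at most $(2Q)^h\le t$ groups is already induced. Since $Q^h\ge t\,4^{-h}$, the average degree is at least $Q^h/(hQ^2)\ge t\,2^{-O(\sqrt{\log t})}$. ∎

**Definition 4.** *(Absorbing set)* A random set $B\subseteq[n]^2$ is *$b$-sparse* if its columns are independent and $\Pr[(i,j)\in B]\le b^{-2}$ for all $i,j$.

A fixed set $\Omega\subseteq[n]^2$ is *$(b,r)$-absorbing* if, for every $b$-sparse $B$, the following holds with probability at least $1-1/n$. Every matrix supported on $B$, over any field, agrees on $\Omega$ with a matrix of rank at most $r$.

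**Lemma 3.** *(Absorption)* Let $b$ be a positive integer.

(i) Fix $\varepsilon>0$ and suppose $b\le\sqrt n$. There is a $(b,n^{1+\varepsilon}/b)$-absorbing set with $(1-o(1))n^2$ positions. The indicator matrix of its complement has rank at most $\lceil n/b\rceil$.

(ii) Fix $\rho\in(0,1)$, let $r=\lfloor n^\rho\rfloor$, and suppose $b\le n/r$. There is a $(b,r/2)$-absorbing set with at least $nrb\,2^{-O(\sqrt{\log n})}$ positions.

*Proof.* Split the rows and the columns into $\lceil n/b\rceil$ consecutive classes of size $b$, the last possibly smaller. Let $G$ be a bipartite graph on the classes whose edges split into $t$ induced matchings. Let $\Omega$ be the union of the blocks $I\times J$ over the edges $(I,J)$ of $G$. Put $\lambda=\lceil3\log n\rceil+1$. We first show that $\Omega$ is $(b,t\lambda)$-absorbing.

The columns of a block meet $B$ independently, each with probability at most $1/b$. The probability that at least $\lambda$ of them do so is at most

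$$
\binom b\lambda b^{-\lambda}\le1/\lambda!\le n^{-3}.
$$

With probability at least $1-1/n$, this happens in no block. Every matrix $E$ supported on $B$ then has rank at most $\lambda$ in each block.

Fix one induced matching. For each of its edges $(I,J)$, write $E_{I\times J}=U_IV_J^\top$, where both factors have $\lambda$ columns. No class appears twice in the matching. We can therefore stack these factors into $n\times\lambda$ matrices $U$ and $V$, with zeros on the unmatched classes.

The product $UV^\top$ equals $E$ on the blocks of the matching. It vanishes on every other block of $\Omega$, because every other edge of $G$ has an unmatched endpoint. The sum of these products over the $t$ matchings equals $E$ on $\Omega$ and has rank at most $t\lambda$.

For (i), apply Lemma 2(i) with $v=\lceil n/b\rceil$ and $\varepsilon/2$. Then $t\lambda\le n^{1+\varepsilon}/b$, and the complement of $\Omega$ has $b^2\cdot o(v^2)=o(n^2)$ positions. Its indicator is constant on blocks, so it has rank at most $v$.

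For (ii), apply Lemma 2(ii) with $t=\lfloor r/(2\lambda)\rfloor$. Let $v$ be the size of a side and $d$ the average degree. Let $G$ consist of $\lfloor n/(vb)\rfloor\ge n/(2vb)$ disjoint copies of this graph, placed on classes of size $b$. The union of corresponding matchings in the copies is still induced, so $t$ matchings suffice. Finally, $t\lambda\le r/2$ and $|\Omega|\ge ndb/2$. ∎

**Remark**: Factoring sparse errors block by block is an idea of Jain, Lin and Sahai (2021). Sharing one resource among the edges of an induced matching appears in the communication application of Alon, Moitra and Sudakov (2012) and in coded caching (Shanmugam, Tulino and Dimakis, 2017). Lemma 3 combines the two.

## 3 Lower Bounds for Signs and Real Values under Uniform and Nearly Uniform Sampling

We now construct a pseudorandom matrix that is close to a low-rank matrix outside a polynomially sparse set. The source of hardness is continuous learning with errors (CLWE).

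**Assumption 1.** *(Exponential hardness of CLWE)* Let $u$ be a uniform unit vector in $\mathbb R^m$, and let $\gamma=6\sqrt m$. A CLWE sample is a pair

$$
\big(x,\ \gamma\langle u,x\rangle+\xi \bmod 2\pi\big),\qquad x\sim N(0,I_m),\quad \xi\sim N(0,1/m).
$$

There is an $\alpha\in(0,1]$ such that, for all large $m$, no circuit of size $2^{\alpha m}$ has advantage greater than $2^{-\alpha m}$ in distinguishing such samples from samples whose second component is uniform and independent.

For these parameters, Bruna et al. (2021) give a quantum reduction to CLWE from worst-case lattice problems with polynomial approximation factors. The fastest algorithms we know for either take exponential time. We assume the exponential bound directly.

Passing from CLWE to a cosine label is due to Song, Zadik and Bruna (2021). Low-degree polynomial features were used with CLWE by Diakonikolas et al. (2022) and Tiegel (2023). A single cosine is not enough here. Its noise changes a $1/\mathrm{poly}(m)$ fraction of the signs, whereas we need a fraction $2^{-\Omega(m)}$.

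We therefore add many independent cosines and hide all of them behind the *same* noise variable. To do this, the noise must first be moved from inside the cosine to outside it. The next lemma does so by deconvolution, in the spirit of the reductions of Lou, Bresler and Pananjady (2024).

**Lemma 4.** Let $g$ have the logistic density $p(y)=1/(4\cosh^2(y/2))$. There are probability densities $K(\cdot\mid z)$, indexed by $z\in\mathbb R/2\pi\mathbb Z$, with $p/2\le K(\cdot\mid z)\le3p/2$ and the following property. For every $\theta$, if $\xi\sim N(0,1/m)$, then a sample from $K(\cdot\mid\theta+\xi)$ is within total variation distance $e^{-4m}$ of $\frac1{100}\cos\theta+g$.

*Proof.* For real $y$ and complex $\zeta$ with $|\zeta|\le1/2$,

$$
\frac{p(y-\zeta)}{p(y)}=\big(\cosh(\zeta/2)-\tanh(y/2)\sinh(\zeta/2)\big)^{-2}.
$$

The expression in parentheses is within $e^{1/4}-1$ of $1$. Hence the ratio is analytic in $\zeta$ and has modulus at most $2$.

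On the strip $|\operatorname{Im}\theta|\le4$ we have $|\cos\theta|/100\le1/2$. Shifting the contour in the Fourier integral gives

$$
\frac{p(y-\frac1{100}\cos\theta)}{p(y)}=\sum_{h\in\mathbb Z}a_h(y)e^{\mathrm ih\theta},\qquad |a_h(y)|\le2e^{-4|h|}. \tag{3}
$$

The coefficients are real and satisfy $a_h=a_{-h}$. Since $\ln p$ is $1$-Lipschitz, $a_0(y)\in[e^{-0.01},e^{0.01}]$. Multiplying (3) by $p(y)$ and integrating over $y$ shows that $\int p\,a_h$ equals $1$ for $h=0$ and $0$ otherwise.

Define

$$
K(y\mid z)=p(y)\sum_{|h|\le m}a_h(y)\,e^{h^2/(2m)}e^{\mathrm ihz}.
$$

This function integrates to one. The terms of the sum with $h\ne0$ have total modulus at most $4\sum_{h\ge1}e^{-7h/2}<1/4$, which gives the stated bounds on $K$.

Finally, $\mathbb E\,e^{\mathrm ih\xi}=e^{-h^2/(2m)}$. Thus $\mathbb E\,K(y\mid\theta+\xi)$ is $p(y)$ times the series (3) truncated at $|h|\le m$. The omitted terms sum to at most $e^{-4m}$ in modulus. ∎

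The hard matrices are generated as follows.

> **Algorithm 1** Sampling a pseudorandom matrix
>
> **Input**: size $n$, dimension $m$, number of cosines $T$.
>
> 1. For each row $i$ and each $l\in[T]$, draw a uniform unit vector $u_{il}\in\mathbb R^m$, called a *key*.
> 2. For each column $j$ and each $l\in[T]$, draw $x_{jl}\sim N(0,I_m)$.
> 3. For each position, draw a logistic variable $g_{ij}$ and output
> $$Y_{ij}=\sqrt{2/T}\,\Big(\sum_{l=1}^T\cos\big(\gamma\langle u_{il},x_{jl}\rangle\big)+100\,g_{ij}\Big).$$

**Lemma 5.** Suppose that Assumption 1 holds, and fix $C_1>0$ and $\rho\in(0,1)$. There are a constant $\tau\in(0,1-\rho)$ and parameters $m,T$ for which the output $Y$ of Algorithm 1 has the following properties.

(i) $Y$ is $C_1$-indistinguishable from a matrix $Y^0$ with i.i.d. entries. Their law is continuous and symmetric, and it converges to $N(0,1)$.

(ii) There are a random matrix $L$ of rank at most $n^{\rho/2}$ and a random set $B$ such that
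$$|Y_{ij}-L_{ij}|\le n^{-\tau/3}<|Y_{ij}|\qquad\text{for all }(i,j)\notin B.$$

(iii) Conditionally on the keys, $B$ is $\lfloor n^{\tau/8}\rfloor$-sparse.

(iv) With probability $1-o(1)$, all entries satisfy $|Y_{ij}|\le\ln n-1$.

Absorbing the set $B$ gives the main result. For comparison, a learner that memorizes its uniform samples and guesses the remaining signs has error $\frac12e^{-s/n^2}+o(1)$.

**Theorem 1.** Suppose that Assumption 1 holds. For every $C$ there are a constant $c>0$ and a set $\Omega$ of $(1-o(1))n^2$ positions such that the following holds for every learner of size $n^C$ that uses $s$ samples.

(i) There is a real matrix $M$ of rank at most $n^{1-c}$, with no zero entries, such that the learner's error on the instance $([n]^2,\operatorname{sign}M)$ is at least
$$\tfrac12e^{-s/n^2}-o(1).$$

(ii) There are a real matrix $M$ of rank at most $n^{1-c}$ and labels $Y$ with $|M_{ij}|\le\ln n$ and $|Y_{ij}-M_{ij}|\le n^{-c}$ on $\Omega$, such that on the instance $(\Omega,Y)$,
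$$\Pr\big[\,|H_{ij}-M_{ij}|>1/2\,\big]\ge\tfrac12e^{-s/n^2}-o(1).$$

By Proposition 1, $O(n^{2-c}\log n)$ samples suffice in both cases if computation is free. The same construction has two further consequences.

**Corollary 1.** Suppose that Assumption 1 holds. Fix $C$ and $\rho\in(0,1)$, and let $r=\lfloor n^\rho\rfloor$. There are a constant $c>0$ and a set $\Omega$ with the following property. Every learner of size $n^C$ that uses at most $n^{1+c}r$ samples has error at least $1/2-o(1)$ on $(\Omega,\operatorname{sign}M)$, for some $M$ of rank at most $r$ that is nonzero on $\Omega$.

The *sign rank* of a sign matrix is the least rank of a real matrix with those signs. It is NP-hard to compute (Bhangale and Kopparty, 2015), and it can be approximated within a factor $O(n/\log n)$ (Alon, Moran and Yehudayoff, 2016).

**Corollary 2.** Under Assumption 1, no polynomial-time algorithm approximates the sign rank of an $n\times n$ sign matrix within a factor $n^{o(1)}$.

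Lemma 5, Theorem 1 and both corollaries are proved in Appendix A.

**Remark**: (i) The constant $c$ depends on the exponent $C$ of the running time. This is enough to exclude every polynomial-time learner with sample complexity $n^{1+o(1)}r$.

(ii) The algorithm of Kelner et al. (2023) tolerates noise and assumes only a rank bound. Theorem 1(ii) shows that a guarantee of this kind cannot be extended to all sampling distributions within $o(1)$ of uniform.

(iii) Theorem 1(ii) is consistent with the max-norm guarantees, because $M$ is not bounded outside $\Omega$. Thus a bound on entries that are never sampled and never tested changes what can be learned efficiently.

## 4 Extending the Lower Bound to Noiseless Entries

The learner in Theorem 1 sees signs or slightly perturbed values. We now allow it to see the entries of $M$ exactly. This requires a discrete source of hardness, for which we use learning parity with noise (LPN). For a uniform key $u\in\mathbb F_2^m$, an LPN sample with noise rate $\eta$ is $(x,\langle u,x\rangle+e)$, where $x$ is uniform in $\mathbb F_2^m$ and $e$ is a Bernoulli$(\eta)$ bit.

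**Assumption 2.** *(Subexponential hardness of LPN)* There is an $a\in(2/3,1)$ such that, for all large $m$, no circuit of size $2^{m^a}$ distinguishes LPN samples with noise rate $1/64$ from uniform samples with advantage greater than $2^{-m^a}$.

The algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(m/\log m)}$, which is consistent with every $a<1$.

Two ideas from Daniely (2016) make the errors sparse. The noise is reduced by taking a majority. Parity is replaced by a polynomial that interpolates it near the typical Hamming weight, as in the non-rigidity theorem of Alman and Williams (2017).

> **Algorithm 2** Sampling a noiseless instance
>
> **Input**: set $\Omega\subseteq[n]^2$, dimension $m$, odd integer $T$.
>
> 1. Draw uniform keys $u_i\in\mathbb F_2^m$ and uniform features $x_{j1},\dots,x_{jT}\in\mathbb F_2^m$.
> 2. Put $z_{ijl}=(-1)^{\langle u_i,x_{jl}\rangle+e_{ijl}}$, with independent Bernoulli$(1/64)$ bits $e_{ijl}$.
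> 3. Output $S=\{(i,j)\in\Omega: z_{ij1}=\dots=z_{ijT}\}$ and the labels $Y_{ij}=z_{ij1}$.

**Theorem 2.** Suppose that Assumption 2 holds. Fix $C$, $\rho\in(0,1)$ and $\nu\in(1/2,\,2-1/a)$, and let $r=\lfloor n^\rho\rfloor$. Consider any learner of size $n^C$ that uses at most

$$
nr\,2^{(\log n)^\nu}
$$

samples. There are a set $S$ and a real matrix $M$ of rank at most $r$, with $M_{ij}\in\{-1,1\}$ on $S$, such that the learner's error on $(S,M)$ is at least $1/2-o(1)$.

The proof is given in Appendix B. In particular, $nr\cdot\mathrm{polylog}(n)$ noiseless entries do not let an efficient learner beat random guessing. If Assumption 2 holds for every $a<1$, then $\nu$ can be taken arbitrarily close to $1$.

## 5 Lower Bounds for Matrices over a Finite Field

Over $\mathbb F_2$, a matrix of LPN labels is already a low-rank matrix plus sparse errors, as observed by Alekhnovich (2003). No polynomial approximation is needed, so polynomial hardness suffices.

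**Assumption 3.** *(Polynomial hardness of low-noise LPN)* For a constant $\omega\in(0,1)$, every polynomial-size circuit has negligible advantage in distinguishing LPN samples of dimension $m$ and noise rate $m^{-\omega}$ from uniform samples.

**Theorem 3.** Suppose that Assumption 3 holds, and fix $\varepsilon>0$. There is a set $\Omega$ of $(1-o(1))n^2$ positions with the following property. For every polynomial-size learner that uses $s$ samples, there is a matrix $M$ over $\mathbb F_2$ of rank at most $n^{2/(2+\omega)+\varepsilon}$ such that the error on $(\Omega,M)$ is at least $\frac12e^{-s/n^2}-o(1)$.

The proof is given in Appendix C. The common choice $\omega=1/2$ gives rank $n^{4/5+\varepsilon}$. Yan et al. (2026) ask whether finite-field matrices can be completed efficiently at their identifiability threshold. Theorem 3 is evidence against this but does not decide it, because their question assumes exactly uniform sampling and a support condition on $M$.

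## 6 Conclusion

Under lattice and coding assumptions, the $O(nr\log n)$ sample complexity of rank-$r$ matrices cannot be attained in polynomial time, even if the learner may output any predictor and knows the sampling distribution. For signs, the gap is polynomial and already occurs under uniform sampling. In every case, induced matchings make the sparse errors of an agnostic learning problem part of the low-rank target.

Our results do not determine the full size of the gap. It remains open whether $n\cdot\mathrm{poly}(r,\log n)$ samples suffice for an efficient learner, and whether the gap for noiseless real entries is polynomial.

## Appendix A. Proof of Theorem 1

*Proof of Lemma 5.* Put $m=\lceil A\log n\rceil$ and $T=\lceil n^\tau\rceil$. We first choose $A$ in terms of $C_1$ and $\alpha$. We then choose $\tau$ small in terms of $A$ and $\rho$.

**Pseudorandomness.** Let $Y^0$ be obtained by replacing every angle $\gamma\langle u_{il},x_{jl}\rangle$ with an independent uniform angle. Its entries are i.i.d., continuous and symmetric. They converge to $N(0,1)$ by the central limit theorem.

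Order the $nT$ pairs $(i,l)$. In hybrid $q$, make the replacement for the first $q$ pairs and all $j$. Let $(i,l)$ be the $q$-th pair. Given $n$ challenge samples $(x_j,z_j)$, form a matrix as follows.

1. Set $x_{jl}=x_j$ for all $j$.
2. Draw all other features and keys, the uniform angles of the first $q-1$ pairs, and the logistic variables outside row $i$.
3. In entry $(i,j)$, replace the sum of the $l$-th cosine and $100g_{ij}$ by $100$ times a sample from $K(\cdot\mid z_j)$.

Suppose that the challenge consists of CLWE samples. Condition on its secret and on the $x_j$. By Lemma 4, the matrix is within total variation distance $ne^{-4m}$ of hybrid $q-1$.

Suppose instead that the $z_j$ are uniform. Each can then be written as $\theta_j+\xi_j$, with an independent uniform angle $\theta_j$. By the same lemma, the matrix is within $ne^{-4m}$ of hybrid $q$.

This reduction is efficient. The density $K$ can be sampled by rejection from $p$. The coefficients in (3) can be computed to $N$ digits in time $\mathrm{poly}(N,m)$, because the trapezoidal rule converges geometrically for periodic analytic functions. A distinguisher reads at most $n^{C_1}$ digits, and the entries have polynomially bounded densities. Polynomial precision therefore makes the effect of all rounding at most $n^{-10}$ in total variation.

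The reduction and the distinguisher together have size $n^{C_2}\mathrm{poly}(m)$, where $C_2$ depends only on $C_1$. Take $A=(C_2+4)/\alpha$, so that this size is at most $2^{\alpha m}$. Summing over the hybrids bounds the total advantage by

$$
nT\big(2^{-\alpha m}+2ne^{-4m}+2n^{-10}\big)=o(1).
$$

This proves (i).

**Low-rank approximation.** Put $R=2\sqrt{\tau\ln n}$, $D=\lceil e^2\gamma R\rceil$ and $\delta=n^{-\tau/3}$. Let $P$ be the Taylor polynomial of the cosine of degree $D$. Since $\gamma\ge R$, we have $D\ge R^2$. For $|w|\le\gamma R$,

$$
|P(w)-\cos w|\le\Big(\frac{e\gamma R}{D+1}\Big)^{D+1}\le e^{-D}\le n^{-4\tau}.
$$

Define

$$
L_{ij}=\sqrt{2/T}\,\sum_{l=1}^TP\big(\gamma\langle u_{il},x_{jl}\rangle\big).
$$

Expanding each term in monomials of $x_{jl}$ gives

$$
\operatorname{rank}L\le T\binom{m+D}{D}\le T\exp\big(m\,\psi(D/m)\big),\qquad \psi(\beta)=\beta\ln\big(e(1+1/\beta)\big).
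$$

Here $D/m=O(\sqrt\tau)+o(1)$, and $\psi(\beta)\to0$ as $\beta\to0$. Since $A$ is already fixed, a small enough constant $\tau\in(0,1-\rho)$ gives $\operatorname{rank}L\le n^{\rho/2}$.

Let $B$ consist of the positions at which at least one of the following holds:

$$
\max_l|\langle u_{il},x_{jl}\rangle|>R,\qquad |g_{ij}|>\ln n,\qquad |Y_{ij}|\le\delta. \tag{4}
$$

Outside $B$,

$$
|Y_{ij}-L_{ij}|\le\sqrt{2T}\,n^{-4\tau}+100\sqrt{2/T}\,\ln n\le\delta<|Y_{ij}|.
$$

This proves (ii).

**Sparsity.** Condition on the keys. Column $j$ of $B$ depends only on the features and logistic variables of that column, so the columns are independent. For a fixed position, the $T$ inner products are independent standard Gaussians.

The first event in (4) has probability at most $2Tn^{-2\tau}$, and the second at most $2/n$. The $T$ cosines are i.i.d. and bounded, with mean $e^{-18m}$ and variance $1/2+o(1)$. By the Berry–Esseen theorem, applied conditionally on $g_{ij}$, the third event has probability $O(\delta+T^{-1/2})$. The sum of the three probabilities is at most $n^{-\tau/4}$, which proves (iii).

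**Magnitude.** By Hoeffding's inequality, the normalized sum of cosines deviates from its mean by more than $(\ln n)/2$ with probability at most $2e^{-(\ln n)^2/16}$. Moreover, all $|g_{ij}|$ are at most $3\ln n$ with probability at least $1-2/n$. A union bound proves (iv). ∎

*Proof of Theorem 1.* Take $C_1$ from Lemma 1 and apply Lemma 5 with $\rho=1/2$. Let $b=\lfloor n^{\tau/8}\rfloor$. Let $\Omega$ be the set given by Lemma 3(i) with $\varepsilon=\tau/16$.

Let $E$ equal $Y-L$ on $B$ and zero elsewhere. With probability at least $1-1/n$, some matrix $\widehat E$ of rank at most $n^{1+\varepsilon}/b$ agrees with $E$ on $\Omega$. Put

$$
M=L+\widehat E+\Lambda\,\mathbf 1_{\Omega^c},
$$

where $\Lambda$ is large enough that $M$ is positive outside $\Omega$. With $c=\tau/20$,

$$
\operatorname{rank}M\le n^{1/4}+n^{1+\varepsilon}/b+\lceil n/b\rceil\le n^{1-c}.
$$

The matrix $M$ equals $Y$ on $\Omega\cap B$ and equals $L$ on $\Omega\setminus B$. Almost surely no entry of $Y$ is zero. By Lemma 5(ii) and (iv), there is thus an event $\mathcal E$ of probability $1-o(1)$ on which $M$ exists and, for all $(i,j)\in\Omega$,

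$$
\operatorname{sign}M_{ij}=\operatorname{sign}Y_{ij}\ne0,\qquad |M_{ij}-Y_{ij}|\le n^{-c},\qquad |M_{ij}|\le\ln n. \tag{5}
$$

For (i), let $\sigma(Y)$ equal $\operatorname{sign}Y$ on $\Omega$ and $+1$ elsewhere. It is efficiently computable from $Y$, because $\Omega$ is fixed. On $\mathcal E$ it equals $\operatorname{sign}M$ at every position. The entries of $\sigma(Y^0)$ on $\Omega$ are independent uniform signs. Lemma 1 with $S=[n]^2$ gives an instance in $\mathcal E$ with error at least $\frac12(1-n^{-2})^s-o(1)$, which is the claimed bound.

For (ii), take $S=\Omega$ and call a prediction wrong if it differs from the label by more than $0.6$. A standard Gaussian gives mass less than $0.46$ to every interval of length $1.2$. Hence every fixed prediction of $Y^0_{ij}$ is wrong with probability at least $1/2$. Lemma 1 gives an instance in $\mathcal E$ with error at least $\frac12(1-1/|\Omega|)^s-o(1)$.

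Since $|\Omega|=(1-o(1))n^2$, this is $\frac12e^{-s/n^2}-o(1)$ uniformly in $s$. By (5), a wrong prediction differs from $M_{ij}$ by more than $1/2$. ∎

*Proof of Corollary 1.* Apply Lemma 5 with the given $\rho$, and let $b=\lfloor n^{\tau/8}\rfloor$. Since $\tau<1-\rho$, we have $b\le n/r$. Take $\Omega$ from Lemma 3(ii), and define $\widehat E$ as above.

With probability $1-o(1)$, the matrix $M=L+\widehat E$ has rank at most $n^{\rho/2}+r/2\le r$ and has the signs of $Y$ on $\Omega$. Moreover, $|\Omega|\ge n^{1+\tau/8-o(1)}r$. For $c=\tau/10$ we therefore have $s=o(|\Omega|)$, and Lemma 1 gives the result. ∎

*Proof of Corollary 2.* By Warren's bound, at most $(8en/r)^{2nr}$ sign matrices have sign rank at most $r\le n/2$. For $r=\lfloor n/100\rfloor$, this number is below $2^{n^2/4}$. The matrix $\sigma(Y^0)$ is uniform on $2^{(1-o(1))n^2}$ sign matrices, so its sign rank exceeds $n/100$ with probability $1-o(1)$.

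In contrast, $\sigma(Y)$ has sign rank at most $n^{1-c}$ with probability $1-o(1)$. An $n^{o(1)}$-approximation would distinguish the two. Choosing $C_1$ larger than the exponent of the resulting circuit contradicts Lemma 5(i). ∎

## Appendix B. Proof of Theorem 2

Let $T$ be the least odd integer with $T\ge4(\log n)^\nu$, and put $b=\lfloor2^{3T/2-1}\rfloor=n^{o(1)}$. Take $\Omega$ from Lemma 3(ii). Since $\nu>1/2$,

$$
|\Omega|\ge nr\,2^{3T/2-o(T)}.
$$

Run Algorithm 2 with $m=\lceil(A\log n)^{1/a}\rceil$, where $A$ is a sufficiently large constant depending on $C$.

**Pseudorandomness.** Replace the signs $z_{ijl}$ by independent uniform signs, one row at a time. Given $nT$ challenge samples, a reduction uses their features as the $x_{jl}$ and their labels for the current row. It generates all other rows itself.

Since $2^{m^a}\ge n^A$, Assumption 2 bounds the total advantage of a circuit of size $n^{C_1}$ by $n^{1-A}=o(1)$. Thus $(S,Y)$ is $C_1$-indistinguishable from the following instance $(S^0,Y^0)$. Each position of $\Omega$ is kept independently with probability $2^{1-T}$, and the labels are independent uniform signs.

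**Low-rank approximation.** For $u,x\in\{0,1\}^m$, let $u\cdot x$ denote the inner product over the integers, and let $|u|$ be the Hamming weight. Put $R=\lceil\sqrt{2mT}\rceil$. Let $P_u$ be a real polynomial of degree at most $2R$ that equals $(-1)^w$ at every integer $w$ within distance $R$ of $|u|/2$. For uniform $x$, Hoeffding's inequality gives

$$
\Pr\big[P_u(u\cdot x)\ne(-1)^{\langle u,x\rangle}\big]\le2e^{-2R^2/m}\le2e^{-4T}. \tag{6}
$$

The majority of $T$ signs is an odd function, so its Fourier expansion has no constant term:

$$
\operatorname{Maj}(\chi_1,\dots,\chi_T)=\sum_{\emptyset\ne J\subseteq[T]}c_J\prod_{l\in J}\chi_l.
$$

Put $\chi_{ijl}=(-1)^{\langle u_i,x_{jl}\rangle}$ and $x_{jJ}=\bigoplus_{l\in J}x_{jl}$. Each $x_{jJ}$ is uniform, and $\prod_{l\in J}\chi_{ijl}=(-1)^{\langle u_i,x_{jJ}\rangle}$. Define the real matrix

$$
L_{ij}=\sum_{\emptyset\ne J\subseteq[T]}c_J\,P_{u_i}(u_i\cdot x_{jJ}).
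$$

Expanding in monomials of the vectors $x_{jJ}$ gives $\operatorname{rank}L\le2^T(m+1)^{2R}$. The logarithm of this bound is

$$
O\big((\log n)^{(1/a+\nu)/2}\log\log n\big)=o(\log n),
$$

because $\nu<2-1/a$. Hence $\operatorname{rank}L\le r/2$.

**Sparsity.** Let $B=\{(i,j)\in S:L_{ij}\ne Y_{ij}\}$. With probability $1-o(1)$ all keys are nonzero, and we condition on such keys. The columns of $B$ are then independent. A position can belong to $B$ for two reasons.

First, $L_{ij}$ may differ from $\operatorname{Maj}(\chi_{ij1},\dots,\chi_{ijT})$. By (6), this has probability at most $2^T\cdot2e^{-4T}\le2\cdot2^{-3T}$.

Second, the signs $z_{ijl}$ may all agree while more than half of the noise bits equal $1$. Since $u_i\ne0$, the $\chi_{ijl}$ are independent uniform signs. The $z_{ijl}$ are therefore uniform and independent of the noise bits. This event has probability at most

$$
2^{1-T}\cdot2^T\,64^{-T/2}=2\cdot2^{-3T}.
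$$

The total is at most $4\cdot2^{-3T}\le b^{-2}$, so $B$ is $b$-sparse.

**Absorption.** Let $E$ equal $Y-L$ on $B$ and zero elsewhere. By Lemma 3(ii), with probability $1-o(1)$ it agrees on $\Omega$ with a matrix $\widehat E$ of rank at most $r/2$. Then $M=L+\widehat E$ has rank at most $r$ and equals $Y\in\{-1,1\}$ on all of $S$.

By Chebyshev's inequality, with probability $1-o(1)$,

$$
|S^0|\ge2^{-T}|\Omega|\ge nr\,2^{T/2-o(T)}.
$$

Since $s\le nr\,2^{T/4}$, we get $\mathbb E(1-1/|S^0|)^s=1-o(1)$. Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3

Put $m=\lceil n^{2/(2+\omega)}\rceil$ and $b=\lfloor m^{\omega/2}\rfloor\le\sqrt n$. Take $\Omega$ from Lemma 3(i), applied with $\varepsilon/2$. Over $\mathbb F_2$, let

$$
Y=UX^\top+E,
$$

where $U$ and $X$ are uniform $n\times m$ matrices and $E$ has independent Bernoulli$(m^{-\omega})$ entries.

Each row of $Y$ consists of LPN labels with its own key and the common features $X$. Since $n$ is polynomial in $m$, the row-by-row hybrid of Appendix B and Assumption 3 show that $Y$ is $C_1$-indistinguishable from a uniform matrix, for every $C_1$.

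The support of $E$ is $b$-sparse. By Lemma 3(i), with probability at least $1-1/n$ the matrix $Y$ agrees on $\Omega$ with a matrix $M$ satisfying

$$
\operatorname{rank}M\le m+n^{1+\varepsilon/2}/b\le n^{2/(2+\omega)+\varepsilon}.
$$

Lemma 1 with $S=\Omega$ gives the stated error. ∎
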